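# The Number of Heads Decides Whether Linear Attention Is Identifiable or Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear self-attention (LSA) is a standard model in the theory of transformers, but two basic facts about a multi-head layer have been missing: how many heads are needed to express every layer, and when the function determines the weights. For tokens in $\mathbb R^d$, earlier work shows that $d^2$ heads suffice and describes the symmetries of a single head. We show that both questions are governed by one threshold, $\gamma d^2$, where $\gamma=1-1/\sqrt2\approx0.293$. With $\gamma d^2+41d$ heads, every real LSA layer can be represented exactly. With at most $\gamma d^2$ heads, almost every layer has positive approximation error. With $H\le\gamma d^2-12d$ heads, the function class has dimension exactly $H(2d^2-H)$, and a generic layer determines its heads up to an invertible linear mixing. This identifiability fails once $H>\gamma d^2+d/2$.

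## 1 Introduction

Attention without the softmax is used both as an efficient architecture (Katharopoulos et al., 2020) and as a tractable model of in-context learning (von Oswald et al., 2023; Ahn et al., 2023). A layer of this kind computes a cubic polynomial. Its functions therefore lie in a finite-dimensional space, and additional heads must eventually stop helping.

The point at which this happens has not been located. Yau et al. (2024) show that $d^2$ heads are enough, by factoring a $d^2\times d^2$ matrix attached to the layer. However, about half of the coordinates of that matrix have no effect on the function, because each context token serves as both key and value. The same redundancy obstructs identifiability. Henry et al. (2025) compute the dimension and the generic symmetries of LSA with one head per layer, and leave multiple heads to future work. This leads to the question: *how many heads can a layer have while its function still determines them, and how many does it need to express everything?*

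We prove that both numbers equal $(1-1/\sqrt2)d^2+O(d)$.

**Contributions.** Throughout, $\gamma=1-1/\sqrt2$.

1. We show that the least number of heads that represents every real layer lies between $\gamma d^2$ and $\gamma d^2+41d$ (Theorem 1).
2. We compute the dimension of the $H$-head function class for every $H$ outside a window of width $O(d)$ around $\gamma d^2$ (Theorems 1 and 2).
3. We show that below this window, linear mixing of heads is the only symmetry of a generic layer, and that above it there are others (Theorem 2).
4. We show that for few heads of small rank, only permutations and rescalings remain (Proposition 3).

**Scope.** We study one layer without softmax or normalization. The results concern exact representation, so they do not depend on a data distribution or a training algorithm.

### 1.1 Related Work

Writing each head as a rank-one term is a known device. Yau et al. (2024) use it to learn multi-head LSA in polynomial time, with a hypothesis of up to $d^2$ heads. Xie et al. (2025) use it for a layer from which only one output coordinate is read, and show that as many heads as the token dimension then suffice. We start from the same description and keep the full vector output.

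Softmax attention behaves differently. Rajaraman et al. (2026) and Hsu and Xu (2026) prove lower bounds on the number of heads for specific tasks. Bhattamishra et al. (2026) and Kim and Kim (2026) study the recovery of softmax heads from queries.

Computing the dimension of a function class from its tangent spaces goes back to Terracini, and Kileel et al. (2019) apply it to polynomial networks. The general bounds of Blomenhofer and Casarotti (2023) leave an undecided window about as wide as the number of parameters in one summand. Here that is about $2d^2$, which covers the entire range of interest. The other techniques we borrow are credited after each theorem.

## 2 Preliminaries

Let $d\ge2$. A property holds *generically* if it holds outside the zero set of a nonzero polynomial. Finitely many generic properties hold simultaneously. If a matrix depends polynomially on parameters and has rank $r$ at one point, then it generically has rank at least $r$.

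**Multi-head LSA.** For tokens $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$ with $n\ge2$, a layer with parameters $\theta=(V_h,A_h)_{h=1}^H$ computes

$$
f_\theta(X)=\sum_{h=1}^H V_hXX^\top A_hX .
$$

Here $V_h\in\mathbb R^{d\times d}$ is the product of the output and value matrices, and $A_h\in\mathbb R^{d\times d}$ is the key–query product.

**The function class.** Column $i$ of $f_\theta(X)$ is $\sum_jT_\theta(x_j)x_i$, where

$$
T_\theta(x)=\sum_{h=1}^H(V_hx)(x^\top A_h).
$$

Conversely, $f_\theta$ determines $T_\theta$. Indeed, the second column of $f_\theta([x,y,0,\dots,0])$ is $T_\theta(x)y+T_\theta(y)y$, and only the first term is linear in $y$. The same holds with a causal mask or a residual connection.

We therefore identify a layer with $T_\theta$. It belongs to the space $\mathcal T_d$ of $d\times d$ matrices of quadratic forms in $d$ variables, and

$$
\dim\mathcal T_d=d^3(d+1)/2 .
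$$

Write $\mu(\theta)=T_\theta$, and let $\mathcal M_H\subseteq\mathcal T_d$ be the image of $\mu$ with $H$ heads. Thus $\mathcal M_H$ consists of the sums of $H$ products of a column of linear forms with a row of linear forms. It is closed under real scaling, and $\mathcal M_H+\mathcal M_{H'}\subseteq\mathcal M_{H+H'}$. Its dimension is the largest rank of the differential $d\mu_\theta$.

**Tensor form.** Let $O,U,Q$ be copies of $\mathbb R^d$, standing for the output, the context token and the query. View $V_h$ as an element of $E=O\otimes U$ and $A_h$ as an element of $F=U\otimes Q$. Then $T_\theta=\pi(M_\theta)$, where

$$
M_\theta=\sum_hV_h\otimes A_h,\qquad
\pi(o\otimes u\otimes u'\otimes q)(x)=\langle u,x\rangle\langle u',x\rangle\,oq^\top .
$$

Let $\Gamma$ exchange the two factors $U$. The linear map $\pi$ is onto, and its kernel is $\Lambda=\{\sigma:\Gamma\sigma=-\sigma\}$. Every element of $E\otimes F$ has rank at most $d^2$, so $\mathcal M_{d^2}=\mathcal T_d$.

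**Tangent spaces.** For subspaces $\mathcal V\subseteq E$ and $\mathcal A\subseteq F$, put

$$
S(\mathcal V,\mathcal A)=\mathcal V\otimes F+E\otimes\mathcal A .
$$

This space has dimension $d^4-(d^2-\dim\mathcal V)(d^2-\dim\mathcal A)$. If $\mathcal V_\theta$ and $\mathcal A_\theta$ denote the spans of the $V_h$ and of the $A_h$, then

$$
\operatorname{im}d\mu_\theta=\pi\big(S(\mathcal V_\theta,\mathcal A_\theta)\big).\tag{1}
$$

Hence, for $H\le d^2$,

$$
\dim\mathcal M_H\le D_H:=H(2d^2-H).\tag{2}
$$

The bound $D_H$ increases with $H$ and reaches $\dim\mathcal T_d$ at

$$
H_*=d^2-d\sqrt{d(d-1)/2},\qquad \gamma d^2<H_*\le\gamma d^2+d/2 .
$$

## 3 Universality of Multi-Head Linear Self-Attention

Let $H_{\rm sat}(d)$ be the least $H$ with $\mathcal M_H=\mathcal T_d$. Our first result says that the necessary condition $H\ge H_*$ is nearly sufficient.

**Theorem 1.** *For every $d\ge2$,*

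$$
\gamma d^2<H_*\le H_{\rm sat}(d)\le\gamma d^2+41d .
$$

*If $H<H_*$, the closure of $\mathcal M_H$ has Lebesgue measure zero in $\mathcal T_d$.*

Beyond $\gamma d^2+41d$ heads, the best achievable risk is therefore constant, for every loss and every distribution. Below $H_*$, almost every target layer has positive squared approximation error on Gaussian tokens.

The proof is in Appendix A. We construct one parameter $\theta_0$, with $\gamma d^2+O(d)$ heads, that has two properties. First, $d\mu_{\theta_0}$ is onto, so every small perturbation of $T_{\theta_0}$ is representable. Second, the function $T_{\theta_0}$ can also be written with only $O(d)$ heads. To represent a target $T$, we represent $T_{\theta_0}+\varepsilon T$, subtract the short copy of $T_{\theta_0}$, and rescale.

For the first property, we cut the token into blocks of three coordinates. Each pair of blocks leads to a rank question about a sum of three Kronecker products. For the second, we match values with keys so that exchanging their roles merges almost all of the heads.

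**Relation to earlier work.** Theorem 1 replaces the bound $d^2$ of Yau et al. (2024) by one with the optimal leading constant. No construction that fixes the $A_h$ in advance and solves linearly for the $V_h$ can reach it, since such a construction needs $Hd^2\ge\dim\mathcal T_d$.

Subtracting an interior point is the argument of Blekherman and Teitler (2015). In general it doubles the number of summands, and our choice of $\theta_0$ reduces that cost to $O(d)$. Lemma 5 splits a tensor factor and uses a different witness on each part, an idea from the work of He et al. (2019) on the quantum Lovász local lemma. Rank questions like that of Lemma 4 are studied by Gesmundo et al. (2022) and belong to the theory of general quiver representations (Schofield, 1992). We give a direct proof based on the classical three-piece dissection of one rectangle into another.

## 4 Identifiability of Multi-Head Linear Self-Attention

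### 4.1 Formulation of identifiability

For an invertible $H\times H$ matrix $G$, define the *mixed* heads

$$
V'_h=\sum_kG_{kh}V_k,\qquad A'_h=\sum_k(G^{-1})_{hk}A_k .
$$

Mixing preserves $M_\theta$, and hence the function. It includes permuting the heads and rescaling them by $(V_h,A_h)\mapsto(c_hV_h,c_h^{-1}A_h)$.

**Definition.** A parameter $\theta$ with $H$ heads is *identifiable* if every $H$-head parameter with the same function is a mixing of $\theta$.

The competing parameter is arbitrary. It need not be generic or close to $\theta$.

### 4.2 Analysis of identifiability

**Theorem 2.**

*(a) If $1\le H\le\gamma d^2-12d$, then $\dim\mathcal M_H=H(2d^2-H)$, and a generic $\theta$ is identifiable.*

*(b) If $H_*<H\le d^2$, then a generic $\theta$ is not identifiable.*

The proof is in Appendix B.1. Just below the threshold, the block construction gives a parameter at which $\pi$ is injective on $S(\mathcal V_\theta,\mathcal A_\theta)$. This yields the dimension. Leaving one coordinate unused then lets us recover $\mathcal V_\theta$ and $\mathcal A_\theta$ from the tangent space of the function class. Since that tangent space depends only on the function, distant competitors are excluded as well.

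**Relation to earlier work.** For $H=1$, mixing reduces to the scaling symmetry found by Henry et al. (2025). The identifiability studied by Yau et al. (2024) is a different notion, which asks whether a dataset determines the function. Our passage from tangent spaces to global uniqueness follows arguments for rigid frameworks (Connelly, 2005) and for tensor decompositions (Chiantini and Ottaviani, 2012).

In practice, heads are narrow: $V_h$ and $A_h$ factor through $\mathbb R^k$ for a head dimension $k<d$. Most mixings violate this constraint. In the next statement, generic refers to the entries of the factors.

**Proposition 3.** *Let $2\le k\le d$ and $H\le d-1$. A generic $\theta$ of head dimension $k$ is identifiable. If also $H\le(d-k)^2$, then every $H$-head parameter of head dimension $k$ with the same function is obtained by permuting and rescaling the pairs $(V_h,A_h)$.*

## 5 Conclusion

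A multi-head LSA layer undergoes a transition at $(1-1/\sqrt2)d^2+O(d)$ heads. Below it, a generic function determines its heads up to mixing. Above it, every layer is representable, and further heads add nothing.

**Limitations.** We do not determine $H_{\rm sat}(d)$ exactly, or the dimension inside the window of width $O(d)$. The constants $12$ and $41$ are not optimized. The upper bound in Theorem 1 improves on $d^2$ only for $d\ge58$, and Theorem 2(a) is nonvacuous only for $d\ge42$. We make no claim about the size of the weights, about whether training finds them, or about deeper networks.

## A Proofs of Section 3

### A.1 Two rank lemmas

**Lemma 4.** *Let $p,q,\ell,c$ be positive integers with $p\le\ell\le2p$ and $q\le c\le2q$. For generic $L_k\in\mathbb R^{p\times\ell}$ and $C_k\in\mathbb R^{c\times q}$, the map*

$$
\Phi=\sum_{k=1}^3L_k\otimes C_k:\ \mathbb R^\ell\otimes\mathbb R^q\to\mathbb R^p\otimes\mathbb R^c
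$$

*has rank $\min\{\ell q,pc\}$.*

*Proof.* One example suffices. Transposing $\Phi$ and exchanging the two factors replaces $(\ell,q,p,c)$ by $(c,p,q,\ell)$ and preserves the hypotheses. So assume $\ell q\le pc$.

Index the source basis by the cells $(i,j)$ with $0\le i<\ell$ and $0\le j<q$. Index the target basis by the cells with $0\le i<p$ and $0\le j<c$. Let $\tau_{a,b}$ send $(i,j)$ to $(i+a,j+b)$ if that is a target cell, and to zero otherwise. Each $\tau_{a,b}$ is a Kronecker product. Take

$$
\Phi=t_1\tau_{0,0}+t_2\tau_{-p,q}+t_3\tau_{p-\ell,\,c-q}.
$$

Call a cell *low* if $qi+pj<pc$, and *high* otherwise. The first two shifts preserve $qi+pj$, and the third increases it by $pc-\ell q\ge0$. So high cells are sent only to high cells, and $\Phi$ is block triangular. It suffices to show that each diagonal block is injective for some $t$, since both are then injective for generic $t$.

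For the low block, take $t=(1,1,0)$. A low cell with $i<p$ is sent to itself. A low cell with $i\ge p$ is sent to $(i-p,j+q)$. This is a target cell, because $i-p<p$ and $p(j+q)\le qi+pj<pc$. Images of the first kind have second coordinate below $q$, and those of the second kind do not. Hence all images are distinct.

For the high block, take $t=(0,0,1)$. A high source cell satisfies

$$
qi\ge pc-pj>pc-pq\ge q(\ell-p).
$$

Thus $0\le i+p-\ell<p$, and also $0\le j+c-q<c$. The third shift therefore sends the high source cells to distinct high target cells. ∎

Next, let $B_1,B_2$ be copies of $\mathbb R^3$, and let $\mathcal W=O\otimes B_1\otimes B_2\otimes Q$. For a subspace $\mathcal X$ of the product of two of these four factors, let $[\mathcal X]\subseteq\mathcal W$ be its tensor product with the other two.

**Lemma 5.** *Let $d$ be even, and let $s$ be an integer with $d/4\le s\le d/3$. For $i=1,2$, let $\mathcal V_i\subseteq O\otimes B_i$ and $\mathcal A_i\subseteq B_i\otimes Q$ each be spanned by $3s$ generic vectors. Put*

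$$
P=[\mathcal V_1]+[\mathcal A_2],\qquad P'=[\mathcal V_2]+[\mathcal A_1].
$$

*If $s\ge\gamma d$, then $P+P'=\mathcal W$. If $s\le\gamma d$, then $P\cap P'=0$.*

*Proof.* The spaces $\mathcal V_1$ and $\mathcal A_2$ involve disjoint factors, so $\dim P$ depends only on their dimensions. The same holds for $P'$. Each conclusion is thus a lower bound on $\dim(P+P')$, and one example with four subspaces of dimension $3s$ suffices.

**Step 1: Split the output space.** Write $O=O_1\oplus O_2$ with both parts of dimension $d/2$, and restrict to $\mathcal V_i\subseteq O_i\otimes B_i$. Then $P$ and $P'$ split along this decomposition. Inside $O_1\otimes B_1\otimes B_2\otimes Q$, their components are

$$
[\mathcal V_1]+[\mathcal A_2]\qquad\text{and}\qquad[\mathcal A_1],\tag{3}
$$

with brackets now taken in that space. The components over $O_2$ are the same with the indices exchanged.

Suppose the desired conclusion holds for the pair (3) in one example. Then it holds generically within the restricted family. By symmetry, so does the conclusion over $O_2$, and a generic member of the family satisfies both. It remains to find an example for (3).

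**Step 2: Split the query space.** Write $Q=Q_0\oplus Q_1$ with $\dim Q_0=s$. Take $\mathcal A_2=B_2\otimes Q_0$ and $\mathcal A_1\subseteq B_1\otimes Q_1$.

Over $Q_0$, the two spaces in (3) are the whole space and zero, so both conclusions hold there. Over $Q_1$, after removing the common factor $B_2$, they are

$$
\mathcal V_1\otimes Q_1\quad\text{and}\quad O_1\otimes\mathcal A_1\quad\text{inside }O_1\otimes B_1\otimes Q_1.\tag{4}
$$

**Step 3: Apply Lemma 4.** Set

$$
p=d/2,\qquad q=d-s,\qquad \ell=3s,\qquad c=3(d-2s).
$$

The range of $s$ gives $p\le\ell\le2p$ and $q\le c\le2q$. Choose generic $L_k,C_k$, and let $b_1,b_2,b_3$ be a basis of $B_1$. Define $L:\mathbb R^\ell\to O_1\otimes B_1$ and $C:B_1\otimes Q_1\to\mathbb R^c$ by

$$
Lz=\sum_kL_kz\otimes b_k,\qquad C(b_k\otimes y)=C_ky .
$$

Generically $L$ is injective and $C$ is onto. Hence $\mathcal V_1=\operatorname{im}L$ and $\mathcal A_1=\ker C$ both have dimension $3s$.

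The spaces in (4) are $\operatorname{im}(L\otimes I)$ and $\ker(I\otimes C)$, and $(I\otimes C)(L\otimes I)=\Phi$. So they span the whole space if $\Phi$ is onto, and they intersect trivially if $\Phi$ is injective. Finally,

$$
\ell q-pc=\tfrac32\big(d^2-2(d-s)^2\big)
$$

has the sign of $s-\gamma d$. Lemma 4 completes the proof. ∎

### A.2 Proof of Theorem 1

If $H<H_*$, then (2) gives $\dim\mathcal M_H<\dim\mathcal T_d$. The semialgebraic set $\mathcal M_H$ then lies in a proper algebraic subset, which is closed and has measure zero. This proves the lower bound and the last assertion.

For the upper bound, first suppose that $12$ divides $d$. Put $m=d/3$ and $s=\lceil\gamma d\rceil$, so that $d/4\le s\le d/3$. Write $U=B_1\oplus\dots\oplus B_m$ and $x=(x^1,\dots,x^m)$, with $x^i\in B_i=\mathbb R^3$.

**Step 1: Choose all blocks on one line.** Take an example for Lemma 5 with $P+P'=\mathcal W$. For $r\in[3s]$, denote its spanning vectors by

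$$
v_r^{(1)},v_r^{(2)}\in\mathbb R^{d\times3},\qquad a_r^{(1)},a_r^{(2)}\in\mathbb R^{3\times d}.
$$

Define

$$
v_r(t)=(1-t)v_r^{(1)}+tv_r^{(2)},\qquad a_r(t)=(1-t)a_r^{(1)}+ta_r^{(2)} .
$$

Use parameter $t$ in the first block and $t'$ in the second. Some minor $\Delta(t,t')$ certifies $P+P'=\mathcal W$ whenever it is nonzero, and satisfies $\Delta(0,1)\ne0$. We can therefore choose real $t_1,\dots,t_m$ with $\Delta(t_i,t_j)\neq0$ for all $i<j$.

Define $d\times d$ matrices $V_{r,i}$ and $A_{j,r'}$ by

$$
V_{r,i}\,x=v_r(t_i)\,x^i,\qquad x^\top A_{j,r'}=(x^j)^\top a_{r'}(t_j).
$$

Each family has $3sm=sd$ members.

**Step 2: Define $\theta_0$.** List the $V_{r,i}$ in lexicographic order of $(r,i)$, and the $A_{j,r'}$ in lexicographic order of $(j,r')$. Matching the two lists term by term gives $sd$ heads.

Add $3d$ further heads, indexed by $\alpha\in[d]$ and $k\in[3]$, with

$$
Vx=\Big(\sum_jx^j_k\Big)e_\alpha,\qquad A=0 .
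$$

Call the resulting parameter $\theta_0$.

**Step 3: The differential at $\theta_0$ is onto.** Fix $i<j$. The matrices whose entries are bilinear in $(x^i,x^j)$ form a copy of $\mathcal W$. By (1), the image of $d\mu_{\theta_0}$ contains the corresponding spaces $P$ and $P'$. By Step 1, it contains this whole copy.

Varying $A$ in one of the additional heads gives the matrices

$$
\Big(\sum_jx^j_k\Big)x^i_l\;e_\alpha e_\beta^\top .
$$

The terms with $j\ne i$ already lie in the image, so $x^i_kx^i_l\,e_\alpha e_\beta^\top$ does too. The image thus contains every monomial in every entry.

**Step 4: The function $T_{\theta_0}$ lies in $\mathcal M_{24d}$.** The additional heads contribute zero. Let $o_{r,1},\dots,o_{r,6}$ be the columns of $v_r^{(1)}$ and $v_r^{(2)}$. Their span contains the columns of $v_r(t)$ for every $t$.

Consider a head $(V_{r,i},A_{j,r'})$. There are linear forms $\lambda_\nu$ and vectors $w_k$, depending on the head, such that

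$$
V_{r,i}\,x=\sum_{\nu=1}^6\lambda_\nu(x)\,o_{r,\nu},\qquad x^\top A_{j,r'}=\sum_{k=1}^3x^j_k\,w_k^\top .
$$

Exchanging the two scalar factors gives

$$
(V_{r,i}\,x)(x^\top A_{j,r'})=\sum_{\nu,k}\big(x^j_k\,o_{r,\nu}\big)\big(\lambda_\nu(x)\,w_k^\top\big).
$$

The $18$ column factors on the right depend only on $(r,j)$. Terms with the same column factor merge into one head.

Both $r$ and $j$ are nondecreasing along the matched lists. So at most $3s+m\le4d/3$ pairs $(r,j)$ occur, and $18\cdot4d/3=24d$ heads suffice.

**Step 5: Represent an arbitrary target.** By Step 3 and the submersion theorem, $\mathcal M_{sd+3d}$ contains a neighborhood of $T_{\theta_0}$. Given $T\in\mathcal T_d$, choose $\varepsilon>0$ so that $T_{\theta_0}+\varepsilon T$ lies in this neighborhood. By Step 4,

$$
T=\varepsilon^{-1}(T_{\theta_0}+\varepsilon T)-\varepsilon^{-1}T_{\theta_0}\in\mathcal M_{sd+27d}.
$$

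Hence $H_{\rm sat}(d)\le\gamma d^2+28d$ when $12$ divides $d$.

**Step 6: Remove the divisibility assumption.** The function $H_{\rm sat}$ is nondecreasing. To see this, pad a target with zeros and represent it in a larger dimension. Then set the new variables to zero and delete the new rows and columns.

For $d\ge53$, it follows that

$$
H_{\rm sat}(d)\le\gamma(d+11)^2+28(d+11)\le\gamma d^2+34.5d+344\le\gamma d^2+41d .
$$

For $d\le57$, we have $H_{\rm sat}(d)\le d^2\le\gamma d^2+41d$. ∎

## B Proofs of Section 4

Let $\mathbf V(x)$ be the $d\times H$ matrix with columns $V_hx$, and let $\mathbf A(x)$ be the $H\times d$ matrix with rows $x^\top A_h$. Then $T_\theta=\mathbf V\mathbf A$. The image of $d\mu_\theta$ consists of the matrices $\mathbf V\mathbf Y+\mathbf Z\mathbf A$, where $\mathbf Y$ and $\mathbf Z$ range over matrices of linear forms.

### B.1 Proof of Theorem 2

For part (b), the rank of $d\mu$ is constant near a generic $\theta$. The fiber through $\theta$ is therefore locally a manifold of dimension at least

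$$
2Hd^2-\dim\mathcal T_d>2Hd^2-D_H=H^2 .
$$

The mixings of $\theta$ form a set of dimension at most $H^2$, so they do not exhaust the fiber.

For part (a), call a pair $(\mathcal V,\mathcal A)$ *rigid* if $S(\mathcal V,\mathcal A)\cap\Lambda=0$. Passing to subspaces of $\mathcal V$ and $\mathcal A$ preserves rigidity.

**Step 1: Construct a large rigid pair.** Suppose that $12$ divides $d$. Put $s=\lfloor\gamma d\rfloor$, so that $d/4\le s\le d/3$, and use the blocks $B_1,\dots,B_m$ of Appendix A.2. Choose generic $\mathcal V_i\subseteq O\otimes B_i$ and $\mathcal A_i\subseteq B_i\otimes Q$ of dimension $3s$.

By Lemma 5, $P\cap P'=0$ for every pair of blocks. Writing $\wedge^2B_i$ for the antisymmetric tensors, we also have

$$
(B_i\otimes\mathcal A_i)\cap(\wedge^2B_i\otimes Q)=0 .\tag{5}
$$

Indeed, since $3s\le d$, there is an example with $\mathcal A_i\subseteq b\otimes Q$ for a single vector $b$. No nonzero tensor $b'\otimes b$ is antisymmetric, so (5) holds in this example, and hence generically.

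Define $\kappa:U\to\mathbb R^3$ by $\kappa(x)=\sum_ix^i$, and set

$$
\mathcal A=\bigoplus_i\mathcal A_i,\qquad
\mathcal V=\Big(\bigoplus_i\mathcal V_i\Big)\cap\ker(I_O\otimes\kappa).
$$

Both spaces have dimension at least $sd-3d\ge\gamma d^2-4d$.

Let $\sigma\in S(\mathcal V,\mathcal A)\cap\Lambda$, with components $\sigma_{ij}\in O\otimes B_i\otimes B_j\otimes Q$. Then

$$
\sigma_{ij}\in\mathcal V_i\otimes B_j\otimes Q+O\otimes B_i\otimes\mathcal A_j,\qquad\sigma_{ij}=-\Gamma\sigma_{ji}.
$$

For $i\ne j$, this places $\sigma_{ij}$ in the space $P\cap P'$ of blocks $i$ and $j$. So $\sigma_{ij}=0$.

Now apply $I_O\otimes\kappa\otimes I_F$ to $\sigma=\sum_i\sigma_{ii}$. This map annihilates $\mathcal V\otimes F$, so the result lies in $O\otimes\mathbb R^3\otimes\mathcal A$. Its component in $O\otimes\mathbb R^3\otimes B_i\otimes Q$ is $\sigma_{ii}$. Thus $\sigma_{ii}\in O\otimes B_i\otimes\mathcal A_i$. Since $\sigma_{ii}$ is antisymmetric in its middle factors, (5) gives $\sigma_{ii}=0$. The pair is rigid.

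**Step 2: Add unused coordinates.** Now let $d$ and $H$ be as in part (a), which forces $d>40$. Let $d'$ be the largest multiple of $12$ strictly below $d$. Then

$$
\gamma d'^2-4d'\ge\gamma(d-12)^2-4d\ge\gamma d^2-12d\ge H .
$$

Step 1 gives a rigid pair of $H$-dimensional spaces for token dimension $d'$. Embed it using the first $d'$ coordinates of $O$, $U$ and $Q$. We claim that it stays rigid.

Let $\sigma\in S(\mathcal V,\mathcal A)\cap\Lambda$ in dimension $d$. Let $\rho_O,\rho_U,\rho_Q:\mathbb R^d\to\mathbb R^{d'}$ be linear maps that restrict to the identity on $\mathbb R^{d'}$. They fix $\mathcal V$ and $\mathcal A$, so rigidity in dimension $d'$ gives

$$
(\rho_O\otimes\rho_U\otimes\rho_U\otimes\rho_Q)\,\sigma=0 .
$$

Take generic linear functionals $\alpha,\varphi,\psi,\beta$ on $\mathbb R^d$. The restrictions of $\varphi$ and $\psi$ to $\mathbb R^{d'}$ are independent. We can therefore choose $\rho_U$ on the new basis vectors so that $\varphi\rho_U=\varphi$ and $\psi\rho_U=\psi$. Similarly, we can arrange $\alpha\rho_O=\alpha$ and $\beta\rho_Q=\beta$. Then $(\alpha\otimes\varphi\otimes\psi\otimes\beta)(\sigma)=0$. As the functionals were generic, $\sigma=0$.

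Let $\theta_1$ consist of bases of the embedded spaces. By (1), $d\mu_{\theta_1}$ has rank $D_H$. Together with (2), this proves $\dim\mathcal M_H=D_H$.

**Step 3: Recover the spans from the tangent space.** For any $\theta$, define

$$
\overline{\mathcal V}_\theta=\{V\in E:\pi(V\otimes F)\subseteq\operatorname{im}d\mu_\theta\},\qquad
\overline{\mathcal A}_\theta=\{A\in F:\pi(E\otimes A)\subseteq\operatorname{im}d\mu_\theta\}.
$$

These spaces contain $\mathcal V_\theta$ and $\mathcal A_\theta$, respectively. We first show equality at $\theta_1$.

Let $V\in\overline{\mathcal V}_{\theta_1}$, and let $x_d$ denote the last coordinate of $x$. Then $(Vx)\,x_de_d^\top=\mathbf V\mathbf Y+\mathbf Z\mathbf A$ for some $\mathbf Y,\mathbf Z$. The last column of $\mathbf A$ is zero, so

$$
x_d\,Vx=\mathbf V(x)\,y(x)
$$

for a vector $y$ of linear forms. The matrix $\mathbf V(x)$ does not involve $x_d$. Comparing coefficients of $x_d^2$ shows that $Vx$ does not involve $x_d$ either. Comparing coefficients of $x_d$ then gives $Vx=\mathbf V(x)\,y(e_d)$, so $V\in\mathcal V_{\theta_1}$. The same argument with the last row shows $\overline{\mathcal A}_{\theta_1}=\mathcal A_{\theta_1}$.

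To extend this to generic $\theta$, fix a basis $f_1,\dots,f_{d^2}$ of $F$. Consider the linear system

$$
\pi(V\otimes f_j)=d\mu_\theta(\delta_j),\qquad j\in[d^2],
$$

in the unknowns $V,\delta_1,\dots,\delta_{d^2}$. When $d\mu_\theta$ has rank $D_H$, its kernel has dimension $H^2$, and the solution space has dimension $\dim\overline{\mathcal V}_\theta+d^2H^2$. The coefficients are polynomial in $\theta$, so this dimension is generically at most its value at $\theta_1$. Hence $\dim\overline{\mathcal V}_\theta\le H$ generically, and likewise for $\overline{\mathcal A}_\theta$.

A generic $\theta$ therefore has a rigid pair $(\mathcal V_\theta,\mathcal A_\theta)$ of $H$-dimensional spaces, and satisfies

$$
\overline{\mathcal V}_\theta=\mathcal V_\theta,\qquad\overline{\mathcal A}_\theta=\mathcal A_\theta .\tag{6}
$$

**Step 4: Exclude all competitors.** Let $\mathcal Z$ be the complex Zariski closure of $\mathcal M_H$. It is irreducible of dimension $D_H$. Its singular locus is a proper algebraic subset, so $T_\theta$ is a smooth point for generic $\theta$. The tangent space of $\mathcal Z$ there has dimension $D_H$, and thus equals the complex span of $\operatorname{im}d\mu_\theta$.

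Let $\theta'=(V_h',A_h')_{h=1}^H$ be any real parameter with $T_{\theta'}=T_\theta$. Since $\mu$ takes values in $\mathcal Z$, the image of $d\mu_{\theta'}$ lies in the same tangent space. Taking real points gives

$$
\operatorname{im}d\mu_{\theta'}\subseteq\operatorname{im}d\mu_\theta .
$$

By (1) and (6), each $V'_h$ lies in $\mathcal V_\theta$ and each $A'_h$ lies in $\mathcal A_\theta$. Rigidity now gives

$$
M_{\theta'}-M_\theta\in(\mathcal V_\theta\otimes\mathcal A_\theta)\cap\Lambda=0 .
$$

So $\theta$ and $\theta'$ are two factorizations, with inner dimension $H$, of the same matrix of rank $H$. They differ by an invertible $H\times H$ matrix, which is a mixing. ∎

### B.2 Proof of Proposition 3

**Step 1: Uniqueness up to mixing.** Let $x_1,x_2$ denote the first two coordinates of $x$. Consider the rank-two matrices given by

$$
V_hx=x_1e_h+x_2e_{h+1},\qquad h\le H\le d-1 .
$$

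The maximal minors of $\mathbf V$ include $x_1^H$ and $x_2^H$, so they have no common factor. Having a nonconstant common factor over $\mathbb C$ is a Zariski-closed condition on tuples of forms of fixed degree. The maximal minors are therefore coprime for generic heads of dimension $k$. By the transposed example, $\mathbf A$ generically has rank $H$ over the field $\mathbb R(x)$.

Suppose $\mathbf V\mathbf A=\mathbf V'\mathbf A'$. This product has rank $H$ over $\mathbb R(x)$, so $\mathbf V'=\mathbf VG$ for an invertible matrix $G$ of rational functions. By Cramer's rule, every nonzero entry of $G$ is homogeneous of degree zero, and its reduced denominator divides every maximal minor of $\mathbf V$. Thus $G$ is constant. Cancelling $\mathbf V$ gives $\mathbf A'=G^{-1}\mathbf A$.

**Step 2: Use the rank constraint.** We apply the generalized trisecant lemma (Chiantini and Ciliberto, 2002). It states that if an irreducible complex projective variety lies in no hyperplane and has codimension at least $H$, then the span of $H$ general points of the variety meets it only in those points.

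The $d\times d$ matrices of rank at most $k$ form such a variety, of codimension $(d-k)^2$, and its real points are Zariski dense. Each $A'_h$ has rank at most $k$ and lies in the span of $A_1,\dots,A_H$. It is therefore a multiple of one of them.

Hence each row of $G^{-1}$ has a single nonzero entry. Since $G$ is invertible, it is the product of a permutation matrix and a diagonal matrix. ∎
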